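# Identification of structural autoregressions for multidimensional data from the shape of shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural autoregressions for matrix and tensor data impose a Kronecker structure on the impact matrix and then identify shocks by zero or sign restrictions. We show that a much weaker form of separability identifies shocks by itself. Suppose that $q$ of the $n$ shocks have impact vectors in a known $s$-dimensional nonlinear family, such as the rank-one tensors, and that the other shocks are unrestricted. Under a transversality condition, and for $q\le n-2s$, these $q$ shocks are generically globally identified from one covariance matrix if and only if $q\ge 2s$. The shocks may be Gaussian and homoskedastic. For low-rank tensors in large systems, the same threshold holds for every $q\le n$. For matrix data in which all shocks have rank at most $r\ge2$, we locate the largest identifying rank to within one. We also give an estimator, an overidentification test, and confidence intervals that allow the impact matrix to be locally misspecified.

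## 1 Introduction

A panel of five countries, three sectors and four indicators contains 60 series. Point identification of the corresponding structural vector autoregression (SVAR) takes 1,770 restrictions, far more than economic theory supplies. Van der Sluis (2026) and Moreira Lara, Prüser and Hanck (2026) meet this difficulty by writing the impact matrix as a Kronecker product, extending the matrix autoregression of Chen, Xiao and Yang (2021). Restrictions can then be imposed one mode at a time.

Two problems remain. First, the researcher must still order the countries, sectors and indicators, or defend other restrictions on them. Second, the argument requires the entire impact matrix to be a Kronecker product. Van der Sluis (2026, Section 4) observes that relaxing this assumption creates a partial identification problem and leaves it open. Moreira Lara et al. (2026) likewise propose studying models between the separable and the unrestricted one.

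This paper gives a relaxation that addresses both problems. We retain one implication of the Kronecker model: the impact of a shock is a product of a country profile, a sector profile and an indicator profile. We require this of only some shocks, and each of them has its own profiles. If there are enough such shocks, they are generically point identified with no further restriction. In the panel above, 20 separable shocks are enough when the other 40 are unrestricted, and 19 are not.

The number 20 comes from a general rule. If the admissible impact vectors form an $s$-dimensional family, the threshold is $2s$ shocks. A count of equations suggests this number. The work lies in proving that the equations are nondegenerate and have no second solution, however distant. Theorem 1 does so for general algebraic families under a transversality condition. Theorems 2 and 3 treat low-rank matrices, where that condition fails, and systems with few or no unrestricted shocks.

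The existing literature obtains identification from other sources. The rank condition of Rubio-Ramírez, Waggoner and Zha (2010), used mode by mode by van der Sluis (2026), starts from a shock that carries $n-1$ linear restrictions. In our model no shock is identified on its own. Rigobon (2003) uses changes in volatility, and Lanne, Meitz and Saikkonen (2017) use non-Gaussianity. Hecq, Ricardo and Wilms (2026) derive the rank of impulse responses in matrix autoregressions, taking the identification scheme as given.

Closest mathematically is Domanov and De Lathauwer (2016), who recover up to $n-s$ structured components when their span is observed. Our covariance matrix has full rank, and the main task is to recover that span. The special case in which all $n$ shocks have rank one follows, in large systems, from Blomenhofer and Casarotti (2023) and Massarenti and Mella (2024). Their results do not give the threshold with unrestricted shocks, or the threshold in the rank.

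Our proofs use several earlier ideas. The passage from local to global identification adapts the stress argument of Connelly (2005) and Gortler, Healy and Thurston (2010), together with the vertex-deletion idea of Tanigawa (2015). The linearized equations resemble those of Gram matrix completion (Singer and Cucuringu, 2010). For systems with few unrestricted shocks we build on the stationarity argument of Ådlandsvik (1988), Nenashev (2017) and Blomenhofer and Casarotti (2023).

Section 2 presents the model, Section 3 the identification results, and Section 4 estimation and robust inference. Section 5 concludes. All proofs are in the appendix.

**Notation.** The data have $N$ modes of sizes $n_1,\dots,n_N\ge2$, and $n=\prod_k n_k$. Tensors are identified with their vectorizations. A prime denotes transposition, without conjugation. We write $e_i$ for a unit vector, $\|\cdot\|_F$ for the Frobenius norm, and $[q]=\{1,\dots,q\}$. A property holds *generically* on an irreducible algebraic set if it holds outside a proper algebraic subset.

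## 2 Methodology

Let $y_t=\mathrm{vec}(\mathcal Y_t)\in\mathbb R^n$ follow

$$y_t=\Phi y_{t-1}+C\varepsilon_t, \tag{1}$$

where $\Phi$ is stable, $C$ is invertible, and $\varepsilon_t$ is i.i.d. with mean zero and covariance $I_n$. Further lags would change nothing below. With Gaussian shocks, the data reveal only $\Phi$ and $\Sigma=CC'$. Put $\Omega=\Sigma^{-1}$.

**Definition 1.** A *shape family* is an irreducible algebraic set $X\subset\mathbb R^n$ that spans $\mathbb R^n$ and is closed under scalar multiplication. Its dimension is denoted by $s$. It is *transversal* if its tangent spaces at two generic points intersect only in zero.

Note that $s\ge2$. Transversality says that a sum of two shapes has $2s$ free parameters. Our only restriction on (1) is

$$C=(B,F),\qquad B=(c_1,\dots,c_q)\in X^q,\qquad F\in\mathbb R^{n\times(n-q)}. \tag{2}$$

We call the first $q$ shocks *shaped*. Genericity refers to $X^q\times\mathbb R^{n\times(n-q)}$. When $X$ is parametrized by polynomials, a generic property holds for Lebesgue almost all parameter values.

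### 2.1 Examples

**Example 1 (Separable shocks).** Let $N\ge2$ and let $X_1$ consist of the tensors $u_1\otimes\cdots\otimes u_N$. Its dimension is
$$d=n_1+\dots+n_N-N+1 .$$
For country-by-variable data, a shock in $X_1$ moves the variables in the same proportions in every country, with a country-specific intensity. One shock may follow trade exposure and another financial exposure.

**Example 2 (Several channels).** Let $X_r$ be the Zariski closure of the sums of $r$ separable tensors. Rank two allows, for instance, different response patterns at home and abroad. For $N=2$ we always take $r<\min(n_1,n_2)$. Then $X_r$ is the set of matrices of rank at most $r$, and $s=r(n_1+n_2-r)$.

**Example 3 (Decay profiles).** Impacts $\lambda(1,\rho,\dots,\rho^{n-1})'$ along maturities or stages of production, with unknown $\lambda$ and $\rho$, give a family with $s=2$. It is transversal for $n\ge4$.

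### 2.2 Identification

Call $\tilde B\in X^q$ a *frame* for $\Omega$ if

$$\tilde B'\Omega\tilde B=I_q. \tag{3}$$

The frames are exactly the first $q$ columns of the factorizations of $\Sigma$ that satisfy (2).

**Definition 2.** The shaped shocks are *globally identified* at $C$ if every frame equals $B$ up to the order and signs of its columns. They are *locally identified* if $B$ is an isolated frame.

Global identification determines the impulse responses $\Phi^hc_i$ at all horizons. It also determines the shaped shocks themselves, which equal $B'\Omega(y_t-\Phi y_{t-1})$.

### 2.3 A comparison to the Kronecker model

If $C=C_N\otimes\cdots\otimes C_1$, then (2) holds with $X=X_1$ for every $q$. Rotating any factor $C_k$ gives another solution, so separability does not identify such a point. The reason is that the shocks share their profiles. Our results show that, above the threshold, such failures form a null set of the larger model (2).

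## 3 Identification results

System (3) has $q(q+1)/2$ equations and $qs$ unknowns. It is overdetermined exactly when $q\ge2s$.

**Theorem 1.** *Let $X$ be a transversal shape family and let $q\le n-2s$.*

1. *If $q\ge2s$, the shaped shocks are generically globally identified.*
2. *If $q=2s-1$, they are generically locally identified, but global identification fails on a nonempty open set of smooth parameter points.*
3. *If $q\le2s-2$, they are generically not locally identified. This part holds for every shape family and without the bound $q\le n-2s$.*

For $N\ge3$ the family $X_1$ is transversal. The number of separable shocks required is then $2d$, which grows with the sum of the mode sizes, while the number of shocks grows with their product. For the $5\times3\times4$ panel, $d=10$. In Example 3, four shaped shocks suffice in any system with $n\ge8$.

Low-rank matrices are not transversal. The next theorem shows that they have the same threshold, and it removes the need for unrestricted shocks in large systems.

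**Theorem 2.** *Let $X=X_r$ and $N\ge2$. If $N\ge3$, assume that $r=1$ or $2rd\le n-d^2$, in which case $s=rd$. The three conclusions of Theorem 1 hold*

*(a) for every $q\le n-3s$;*

*(b) for every $q\le n$, provided that $n\ge(2^N+6)s$.*

For matrix data we can also take $s$ close to its limit $n/2$.

**Theorem 3.** *Let $X=X_r$ and $N=2$. The shaped shocks are generically globally identified if either*

*(a) $q\ge2s+5(n_1+n_2)$; or*

*(b) $q=n$, $r\ge2$, and $n\ge2s+\max(n_1,n_2)$.*

To read part (b), let $r^*$ be the largest rank with $2s\le n+1$. Larger ranks do not identify, by part 3 of Theorem 1. Passing from $r^*$ to $r^*-1$ lowers $2s$ by
$$2(n_1+n_2-2r^*+1)\ge2\max(n_1,n_2)+2.$$
Hence every rank $2\le r\le r^*-1$ identifies. In an $m\times m$ panel, $r^*/m\to1-1/\sqrt2\approx0.293$.

For example, consider a $20\times20$ panel. Separable shocks are generically globally identified if and only if there are at least 78 of them among the 400. If all 400 shocks have rank at most $r$, they are generically globally identified if and only if $r\le5$.

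**Remark 1.** Theorem 1 needs some condition on $X$. Suppose that $X+\mathbb Rv=X$ for some $v\ne0$. The $\Omega$-orthogonal reflection along $v$ then maps frames to frames, and no number of shaped shocks gives generic global identification.

**Remark 2.** At a globally identified point, $q$ is the largest number of columns of any frame, since a larger frame would contain different frames of size $q$. Thus $q$ is also determined by $\Sigma$.

**Remark 3.** The restriction may instead be placed on $q$ structural equations, that is, on rows of $C^{-1}$. These rows satisfy (3) with $\Sigma$ in place of $\Omega$, so all three theorems apply unchanged.

## 4 Robust inference

Since (2) gives point identification, local misspecification of the impact matrix becomes a bias problem. Let $\hat\Sigma$ be the least-squares residual covariance from $T$ observations. Define

$$\hat B\in\operatorname*{argmin}_{\tilde B\in X^q}\|\tilde B'\hat\Sigma^{-1}\tilde B-I_q\|_F^2,\qquad J=\frac T2\|\hat B'\hat\Sigma^{-1}\hat B-I_q\|_F^2 .$$

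Let $\mathcal T_i$ be the tangent space to $X$ at $c_i$, and put $\Pi=B'\Omega$. The derivative of (3) at $B$ is

$$R(x)=\Pi x+x'\Pi',\qquad x=(x_1,\dots,x_q)\in\mathcal T_1\times\cdots\times\mathcal T_q. \tag{4}$$

Call $C$ *regular* if the shaped shocks are globally identified, each $c_i$ is a smooth point of $X$, and $R$ is injective. Wherever Section 3 gives generic global identification, its proofs show that a generic $C$ is regular. Write $R^+$ for the least-squares inverse of $R$.

**Theorem 4.** *Let $C$ be regular and $E\|\varepsilon_t\|^4<\infty$. Let the data be stationary with impact matrix $C_T=C+T^{-1/2}D_T$, where $D_T\to D$ is arbitrary. Let $B_T$ and $\Delta$ be the first $q$ columns of $C_T$ and $D$. Let $Z$ be the Gaussian limit of the leading $q\times q$ block of $T^{-1/2}\sum_t(\varepsilon_t\varepsilon_t'-I_n)$. After ordering and signing the columns of $\hat B$,*

$$\sqrt T(\hat B-B_T)\ \xrightarrow{d}\ R^+Z+\big\{R^+(\Pi\Delta+\Delta'\Pi')-\Delta\big\}.$$

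*If $D=0$ and the shaped shocks are mutually independent, then $J\xrightarrow{d}\chi^2_{q(q+1-2s)/2}$.*

For a scalar impact response $\psi$, the term in braces gives a bias $\ell(\Delta)$ that is linear in $\Delta$. The variance $\sigma_\psi^2$ does not depend on $\Delta$. Both $\ell$ and $\sigma_\psi$ have consistent plug-in estimators. Suppose that $\sigma_\psi>0$, and let $cv_\alpha(b)$ be the $1-\alpha$ quantile of $|N(b,1)|$. The interval of Armstrong and Kolesár (2021),

$$\hat\psi\pm cv_\alpha\big(M\|\hat\ell\|/\hat\sigma_\psi\big)\,\hat\sigma_\psi/\sqrt T,$$

then has asymptotic coverage at least $1-\alpha$ uniformly over $\|D_T\|_F\le M$. Uniformity follows because this ball is compact and Theorem 4 holds along every convergent sequence in it. The corresponding intervals of van der Sluis (2026) require a correctly specified impact matrix.

## 5 Conclusion

A common nonlinear shape can identify structural shocks from a single covariance matrix. For an $s$-dimensional family the threshold is $2s$ shocks, and nothing need be known about the others. Separability can therefore replace zero restrictions in multidimensional SVARs.

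The results have limits. They are generic, and Theorem 4 is not uniform near exceptional points such as an exact Kronecker product. The identified shocks still need economic labels. Small formats, including the $5\times4$ panel studied by van der Sluis (2026), lie outside our sufficient conditions. Theorem 3 leaves a gap of order $n_1+n_2$ between the necessary and sufficient values of $q$. Finally, the estimator solves a nonconvex problem whose computation we have not studied.

## Appendix A: Proofs

### A.1 Preliminaries

Unless stated otherwise we work over $\mathbb C$ and replace $X$ by its complex Zariski closure. This is irreducible of dimension $s$, and its real points are Zariski dense. Generic complex statements therefore hold at generic real points.

We use four facts.

**(F1)** If $U$ is a fixed subspace and $c_1,\dots,c_m\in X$ are generic, then $U+\mathrm{span}(c_1,\dots,c_m)$ has dimension $\min(n,\dim U+m)$. This holds because $X$ is irreducible and lies in no hyperplane.

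**(F2)** If $q\le n-s$, the span of $q$ generic points of $X$ meets $X$ only in the $q$ lines through those points (Chiantini and Ciliberto, 2002, Proposition 2.6).

**(F3)** Consider an irreducible invariant cone of dimension $d$ in an irreducible group representation of dimension $n$. Its tangent spaces at $m$ generic points are linearly independent if $m\le n/d-d$ (Blomenhofer and Casarotti, 2023, Theorem 1.1).

**(F4)** Let $\mathcal V$ be an irreducible cone whose tangent space at a generic point determines the line through that point. Suppose that $q+1$ generic tangent spaces are linearly independent. Then a generic sum of $q$ points of $\mathcal V$ lies in only one $q$-dimensional space spanned by points of $\mathcal V$ (Massarenti and Mella, 2024, Theorem 1.5).

Let $\mathcal I$ be the set of pairs $(B,\Omega)$ with $B\in X^q$, $\Omega$ symmetric and $B'\Omega B=I_q$. It is an affine bundle over the full-rank elements of $X^q$. Hence it is irreducible, and it is smooth wherever the $c_i$ are smooth points of $X$.

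The map $C\mapsto(B,(CC')^{-1})$ reaches every pair with $\Omega$ nonsingular, so it suffices to prove generic statements on $\mathcal I$. For fixed $B$, the matrix $\Pi=B'\Omega$ ranges over all left inverses of $B$. Its kernel is the span of $F$.

For $Y\subset[q]$, let $R_Y$ map $(x_i)_{i\in Y}$ to the principal submatrix of (4) indexed by $Y$.

### A.2 From local to global identification

**Lemma 1.** *Let $q\ge2s$. Suppose that, generically, $\bigcap_i\mathcal T_i=0$ and $R_Y$ is injective whenever $|Y|=q-1$. Then, for generic $(B,\Omega)\in\mathcal I$, all frames for $\Omega$ have the same column span.*

*Proof.* The hypothesis makes $R$ injective. Call a symmetric $q\times q$ matrix $\omega$, with columns $\omega_i$, a *stress* if
$$\mathrm{tr}(\omega R(x))=2\sum_i\omega_i'\Pi x_i=0\quad\text{for all }x.$$

*Step 1: generically, the columns of the stresses span $\mathbb C^q$.* Fix $v\in[q]$ and a vector $\alpha$ with $\alpha'\Pi\mathcal T_v=0$. Since $c_v\in\mathcal T_v$ and $\Pi c_v=e_v$, we have $\alpha_v=0$. The matrix $\omega^1=e_v\alpha'+\alpha e_v'$ therefore has $v$th column $\alpha$, and $\mathrm{tr}(\omega^1R(x))$ does not depend on $x_v$.

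Because $R_{[q]\setminus\{v\}}$ is injective, this functional equals $\mathrm{tr}(\omega^0R(x))$ for some symmetric $\omega^0$ whose $v$th row and column vanish. Thus $\omega^1-\omega^0$ is a stress with $v$th column $\alpha$.

It follows that a vector $\zeta$ annihilated by all stresses lies in $\Pi\mathcal T_v$ for every $v$. Write $\zeta=\Pi x_v$ with $x_v\in\mathcal T_v$.

The space $U=\mathcal T_1+\mathcal T_v$ has dimension at most $q$. A left inverse of $B$ is injective on $U\cap\mathrm{span}\,B$ and can be prescribed freely on a complement in $U$. So a generic $\Pi$ is injective on $U$, and $x_1=x_v$. Hence $x_1\in\bigcap_v\mathcal T_v=0$ and $\zeta=0$.

*Step 2: the span is a function of $\Omega$.* Let $\mathcal N$ be the closure of the image of $\mathcal I$ under $(B,\Omega)\mapsto\Omega$. Tangent vectors $(x,\dot\Omega)$ to $\mathcal I$ are characterized by $R(x)+B'\dot\Omega B=0$. As $R$ is generically injective, $\dim\mathcal N=\dim\mathcal I$.

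Choose a dense open set $\mathcal I^\circ$ on which the $c_i$ are smooth, $R$ is injective, Step 1 holds, and $\Omega$ is a smooth point of $\mathcal N$. The image of $\mathcal I\setminus\mathcal I^\circ$ has dimension less than $\dim\mathcal N$. For generic $\Omega\in\mathcal N$, therefore, *every* frame $\tilde B$ gives a point of $\mathcal I^\circ$.

At each such point the differential maps onto the tangent space of $\mathcal N$ at $\Omega$. That tangent space is thus $\{\dot\Omega:\tilde B'\dot\Omega\tilde B\in\operatorname{Im}\tilde R\}$, where $\tilde R$ is (4) at $\tilde B$. Its annihilator under the trace pairing is
$$\{\tilde B\omega\tilde B':\omega\text{ is a stress of }(\tilde B,\Omega)\}.$$
By Step 1, the columns of these matrices span exactly $\mathrm{span}\,\tilde B$. The annihilator depends only on $\Omega$, so this span does too. ∎

### A.3 Proofs of Theorem 1 and Theorem 2(a)

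**Lemma 2.** *Let $k=2\sigma+1$, and let $W_1,\dots,W_k$ be $\sigma$-dimensional subspaces of a space $W$. Let $\mathcal D_j\subset\prod_iW_i$ consist of the tuples $(w_i)$ of rank $k-j$. Suppose that*

$$\operatorname{codim}\mathcal D_j\ge\binom j2\qquad(2\le j<k). \tag{5}$$

*Then, for generic $\phi_1,\dots,\phi_k\in W^*$, the system*

$$\phi_i(w_l)+\phi_l(w_i)=0\quad(l<i),\qquad w_i\in W_i, \tag{6}$$

*has only the zero solution.*

*Proof.* Since $k\sigma=\binom k2$, we have $\dim\mathcal D_j\le\binom k2-\binom j2$ for all $0\le j<k$.

Fix $w\in\mathcal D_j$, put $p=k-j$, and reorder so that $w_1,\dots,w_p$ are independent. Given $\phi_1,\dots,\phi_{i-1}$, equations (6) prescribe $\phi_i$ on a space of dimension $\min(i-1,p)$. The solutions $\phi$ therefore have codimension at least
$$\sum_{i=1}^k\min(i-1,p)=\binom k2-\binom j2 .$$

So the pairs $(w,\phi)$ that solve (6) with $w\ne0$ form a set of dimension at most $k\dim W$. Every nonempty fiber over $\phi$ has dimension at least one, because $w$ can be rescaled. The image in $(W^*)^k$ is therefore not dense. ∎

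**Lemma 3.** *Let $q\ge2s-1$. Suppose that either $X$ is transversal and $q\le n-2s$, or $X=X_r$, $N=2$ and $q\le n-3s$. For generic $B$, let $W_i$ be the image of $\mathcal T_i$ in $W=\mathbb C^n/\mathrm{span}\,B$. Then $W_i\cong\mathcal T_i/\mathbb Cc_i$, any $k=2s-1$ of the $W_i$ satisfy (5) with $\sigma=s-1$, and $\bigcap_i\mathcal T_i=0$.*

*Proof.* We begin with a criterion for (5). Fix $j$ and put $p=k-j$. For a $p$-dimensional subspace $P\subset W$, write $\kappa_i=\dim(P\cap W_i)$. Suppose that

$$\text{for every such }P,\text{ the mean of }\kappa_i\text{ over any }j\text{ indices is at most }p/2. \tag{7}$$

In a tuple of $\mathcal D_j$, some $p$ entries form a basis of a space $P$, and each remaining entry lies in $P\cap W_i$. Hence
$$\dim\mathcal D_j\le p\sigma+\frac{jp}2=\frac{(k-j)(k+j-1)}2=\binom k2-\binom j2,$$
which is (5) for this $j$.

*Transversal families.* By (F1), $\mathcal T_i$, $\mathcal T_l$ and the other $q-2$ columns of $B$ are independent. Thus $W_i\cong\mathcal T_i/\mathbb Cc_i$ and $W_i\cap W_l=0$. It follows that $\kappa_i+\kappa_l\le p$. Averaging over pairs gives (7) for all $j\ge2$. Also $\mathcal T_1\cap\mathcal T_2=0$.

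*Matrices.* Here $n_1n_2\ge5s-1$ and $s>r\max(n_1,n_2)$. So $n_1,n_2>5r$ and $s\ge9r^2+2r$.

For any five indices, choose bases in which the corresponding $c_i$ occupy disjoint $r\times r$ diagonal blocks. Then $\mathcal T_i$ consists of the matrices supported on block row $i$ and block column $i$. The intersection $E_{il}=\mathcal T_i\cap\mathcal T_l$ consists of blocks $(i,l)$ and $(l,i)$, and triple intersections vanish.

A sum $\mathcal T_i+\mathcal T_l+\mathcal T_m$ has dimension $3s-6r^2$. By (F1) it meets $\mathrm{span}\,B$ only in $\mathrm{span}(c_i,c_l,c_m)$. Its image in $W$ therefore keeps the block decomposition, with each of the three diagonal blocks taken modulo the corresponding point. In particular $W_i\cong\mathcal T_i/\mathbb Cc_i$.

*The case $j\ge5$.* Fix $P$ and put $\mu_{i;lm}=\dim\big(P\cap(E_{il}\oplus E_{im})\big)$. Let $K$ be the space of relations $w_i+w_l+w_m=0$ with each term in $P$ and in its own subspace $W_i$, $W_l$ or $W_m$. By the block decomposition, every such relation has the form
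$$w_i=\alpha_{il}-\alpha_{mi},\qquad w_l=\alpha_{lm}-\alpha_{il},\qquad w_m=\alpha_{mi}-\alpha_{lm},$$
with unique $\alpha_{il}\in E_{il}$, $\alpha_{lm}\in E_{lm}$ and $\alpha_{mi}\in E_{mi}$.

The projection of $K$ to $w_i$ has rank at most $\mu_{i;lm}$. On its kernel only $\alpha_{lm}$ can be nonzero. The kernels of the three projections are thus independent, which gives
$$2\dim K\le\mu_{i;lm}+\mu_{l;im}+\mu_{m;il}.$$
We also have $\kappa_i+\kappa_l+\kappa_m\le p+\dim K$. For five distinct indices, the block decomposition of $W_i$ gives $\mu_{i;lm}+\mu_{i;l'm'}\le\kappa_i$.

Average these inequalities over a set of $j\ge5$ indices. We obtain $\bar\mu\le\bar\kappa/2$ and $3\bar\kappa\le p+\frac32\bar\mu$. Hence $\bar\kappa\le4p/9$, and (7) holds.

*The case $2\le j\le4$.* Stratify $\mathcal D_j$ by the set $Y$ of indices that occur in some linear relation among the $w_i$. The space $W_Y=\sum_{i\in Y}W_i$ has dimension at least $|Y|+2$. For $|Y|\le2$ this follows from $\sigma\ge10$. For $|Y|\ge3$ it follows from $3s-6r^2-3\ge2s+1$.

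At a smooth point of a stratum, choose a relation $\sum_ig_iw_i=0$ with support exactly $Y$. The relations form a vector bundle on the stratum. Differentiating shows that every tangent vector $\dot w$ satisfies
$$\sum_{i\in Y}g_i\dot w_i\in\mathrm{span}(w_i:i\in Y).$$
The left side maps $\prod_iW_i$ onto $W_Y$, and the space on the right has dimension $|Y|-j$. The stratum therefore has codimension at least $j+2\ge\binom j2$. ∎

*Proof of Theorem 1 and Theorem 2(a).* For $N\ge3$, the families in Theorem 2 are transversal. If $r=1$, the tangent spaces at $e_1\otimes\cdots\otimes e_1$ and $e_2\otimes\cdots\otimes e_2$ have disjoint coordinate supports. Otherwise use (F3) with $m=2r$, since by Terracini's lemma a generic tangent space to $X_r$ is a sum of $r$ generic tangent spaces to $X_1$. This also gives $s=rd$. So Lemma 3 applies in all cases with $q\ge2s-1$.

Fix a generic $B$ and a set $Y$ of size $k=2s-1$. Write the rows of $\Pi$ as $\pi_i^0+\lambda\phi_i$, where the $\pi_i^0$ form one left inverse and $\phi_i\in W^*$. The off-diagonal entries of $R_Y(x)$ depend only on the classes $w_i\in\mathcal T_i/\mathbb Cc_i$. They form a square linear system of size $\binom k2$.

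The determinant of this system is a polynomial in $\lambda$. Its top coefficient is the determinant of (6), which is generically nonzero by Lemmas 2 and 3. Thus, generically, $R_Y(x)=0$ forces $x_i\in\mathbb Cc_i$. The diagonal entries then force $x_i=0$. Consequently $R_Y$ is generically injective whenever $|Y|\ge2s-1$.

*Part 1.* By Lemma 1, every frame spans $\mathrm{span}\,B$. By (F2), its columns are multiples of the $c_i$. By (3), it equals $B$ up to order and signs.

*Part 2.* Injectivity of $R$ gives local identification. Since $2q\le n$, we can choose generic real $B,\tilde B\in X^q$ with jointly independent columns.

The real symmetric $\Omega$ for which both are frames form an affine space containing positive definite matrices. In a basis extending $(\tilde B,B)$, only two diagonal blocks of $\Omega$ are prescribed. So $\tilde B'\Omega$ still ranges over all left inverses of $\tilde B$. We can therefore choose a positive definite $\Omega$ in this space at which $\tilde R$ is invertible.

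By the implicit function theorem, every nearby precision matrix has a real frame near $\tilde B$. Global identification thus fails throughout a neighborhood of any $C=(B,F)$ with $CC'=\Omega^{-1}$.

*Part 3.* Here $qs>q(q+1)/2$, so $R$ has a nonzero kernel. Near a generic real point, $(B,\Omega)\mapsto\Omega$ has constant rank on $\mathcal I$. Its real fiber is then a manifold of positive dimension. ∎

### A.4 Proofs of Theorem 2(b) and Theorem 3

Let $V=V_1\otimes\cdots\otimes V_N$ with $V_k=\mathbb C^{n_k}$, and let $G=\prod_kGL(V_k)$. Write $c\cdot x$ for the product in $\mathrm{Sym}^2V$.

An *invariant family of dimension $m$* is an irreducible $G$-variety of data $\theta$, together with an algebraic equivariant assignment of a vector $c\ne0$ and an $m$-dimensional subspace $\mathcal T\subset V$ to each $\theta$. The smooth points of $X_r$ with their tangent spaces form the *tangent family*.

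Take generic data $\theta_1,\dots,\theta_k$ and generic rank-one tensors $f_1,\dots,f_\ell$ with span $E$. A *relation* is a tuple $x_i\in\mathcal T_i$ such that
$$\sum_ic_i\cdot x_i\in E\cdot V.$$
We use two sequences of values of $(k,\ell)$, indexed by a *stage* $w\ge0$.

| | $k$ | $\ell$ | $\nu=\dim V/E$ |
|---|---|---|---|
| Sequence I | $q+1+w$ | $n-q+1+w$ | $q-1-w$ |
| Sequence II (for $q=n$) | $q+1+w$ | $0$ | $n$ |

A family is *free* for a sequence if it has no nonzero relation at stage 0. Absence of relations is an open condition on the data and on linearly independent $f_j$.

**Lemma 4.** *Let $q\ge2s$. If the tangent family is free for either sequence, the shaped shocks are generically globally identified.*

*Proof.* We first show that all frames have the same span. This is trivial for sequence II.

For sequence I, let $Y=[q]\setminus\{v\}$. The rows of $\Pi$ indexed by $Y$ have common kernel $E=\mathrm{span}(F,c_v)$. So $R_Y(x)=0$ exactly when $\sum_{i\in Y}c_i\cdot x_i\in E\cdot V$. The $n-q+1$ vectors spanning $E$ can be specialized to generic rank-one tensors. Freeness therefore makes $R_Y$ generically injective.

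Since $V$ is an irreducible $G$-module, a generic tangent space does not contain any given nonzero vector. The intersection of tangent spaces thus loses a dimension with each new point until it vanishes, and $q>s$. Lemma 1 now applies.

Frames with the same span differ by an orthogonal matrix, so $\sum_ic_i^2=\sum_i\tilde c_i^2$. The cone $\{c^2:c\in X_r\}$ has tangent spaces $c\cdot\mathcal T$. Such a space determines $\mathbb Cc$, the only common linear factor of its elements. By freeness, $q+1$ generic tangent spaces are independent.

By (F4), the $c_i^2$ and the $\tilde c_i^2$ span the same space. As the $c_i$ are independent, its only rank-one elements are multiples of the $c_i^2$. Equation (3) fixes the multiples. ∎

**Lemma 5 (Stationarity).** *Let $S_w$ be a subspace of a fixed vector space that depends rationally on the arguments at stage $w$. Suppose that it is symmetric in $\theta_2,\dots,\theta_k$ and in the $f_j$, and that $S_w\subset S_{w+1}$. If $\dim S_w=\dim S_{w+1}$ generically, then $S_w$ depends only on $\theta_1$.*

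*Proof.* We have $S_{w+1}=S_w$, so $S_{w+1}$ does not depend on the newly added arguments. By symmetry it depends on no argument other than $\theta_1$. ∎

**Lemma 6.** *An invariant family of dimension $m$ is free for sequence I if $q\ge(2^N+3)m$. It is free for sequence II if $(n+m)m\le\prod_k\binom{n_k+1}2$.*

*Proof.* Suppose otherwise. Let $S_w\subset\mathcal T_1$ consist of the first entries of the relations at stage $w$. By symmetry $S_0\ne0$, so $\dim S_w=\dim S_{w+1}$ for some $w\le m-1$. By Lemma 5, $S_w=S(\theta_1)$.

The space $L=\sum_{i\ge2}c_i\cdot\mathcal T_i+E\cdot V$ does not depend on $\theta_1$. Hence it contains $c\cdot S(\theta)$ for generic $\theta$, and so contains the $G$-submodule that these spaces span.

Restricting quadratic forms to the rank-one tensors of $V^*$ gives a $G$-map from $\mathrm{Sym}^2V$ onto the irreducible module $\bigotimes_k\mathrm{Sym}^2V_k$. This map kills no nonzero product $c\cdot x$. The target occurs exactly once in $\mathrm{Sym}^2V$, as $H=\mathrm{span}\{z^2:z\in X_1\}$. Therefore $L\supset H$. The image of $H$ in $\mathrm{Sym}^2(V/E)$ consequently has dimension at most
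$$(q+w)m<(q+m)m. \tag{8}$$

For sequence II this contradicts $\dim H=\prod_k\binom{n_k+1}2$.

For sequence I, we bound the dimension of the image from below by specializing $E$ to a coordinate subspace. The dimension is then the number of distinct monomials among the pairwise products of $\nu$ coordinates of $u_1\otimes\cdots\otimes u_N$. Each monomial arises from at most $2^{N-1}$ unordered pairs. The dimension is thus at least
$$2^{1-N}\binom{\nu+1}2\ge2^{-N}(q-m)^2\ge2^{-N}(q+m)(q-3m)\ge(q+m)m.$$
This contradicts (8). ∎

*Proof of Theorem 2(b).* If $q\le n-3s$, use part (a). Otherwise $q>(2^N+3)s$. Apply Lemma 6 to the tangent family, and then Lemma 4. ∎

Lemma 6 may use as many as $s$ stages, which is too costly for Theorem 3. We will track the column spaces of relations, which stabilize within $\max(n_1,n_2)$ stages. We then differentiate a relation, in the spirit of the infinitesimal Bertini theorem of Chiantini and Ciliberto (2002).

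*Proof of Theorem 3.* Use sequence I in case (a) and sequence II in case (b). Put $h=n_1+n_2$ and $b=\max(n_1,n_2)$. Both hypotheses imply $2s<n$. Hence $n_1,n_2>2r$ and $(n_1-2r)(n_2-2r)>2r^2$, so $h>6r$.

*Step 1: degeneration.* Consider data $\theta=(u,v,P,Q)$, where $P\subset V_1$ and $Q\subset V_2$ have dimension $r$, $0\ne u\in P$ and $0\ne v\in Q$. Define
$$c=uv',\qquad\mathcal T=P\otimes V_2+V_1\otimes Q,\qquad\mathcal T^\circ=P\otimes Q+u\otimes V_2+V_1\otimes v.$$
The space $\mathcal T$ is the tangent space to $X_r$ at every rank-$r$ element of $P\otimes Q$, and $c$ is a limit of such elements. By openness and Lemma 4, it suffices to prove that the family $(c,\mathcal T)$ is free.

*Step 2: the family $(c,\mathcal T^\circ)$ is free.* Its dimension is $m=h+r^2-2r$. In case (a),
$$7m-2s-5h=(2-2r)h+9r^2-14r\le-3r^2-2r<0.$$
So $q\ge7m$, and Lemma 6 applies.

In case (b), the hypothesis gives $(b-4)^2\ge8+b$ with $b>4$. Thus $b\ge8$ and $n\ge2s+8$. Moreover,
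$$2s+8-4m=2(r-2)(h-3r-2)\ge0,$$
$$2s+8+h-5m=(r-2)(2h-7r-4)\ge0.$$
Hence $4m\le n$ and $5m\le n+h$. It follows that
$$(n+m)m\le\tfrac54nm\le\tfrac14n(n+h)<\binom{n_1+1}2\binom{n_2+1}2,$$
and Lemma 6 applies again.

*Step 3: column spaces fill up.* Suppose that $(c,\mathcal T)$ is not free. By Step 2 and symmetry, some relation at stage 0 has $x_1\notin\mathcal T_1^\circ$. Write $\theta_1=(u,v,P,Q)$.

A matrix $x$ lies in $\mathcal T_1^\circ$ if it satisfies both of the following conditions:

- $x\beta\in P$ whenever $v'\beta=0$;
- $x'\alpha\in Q$ whenever $u'\alpha=0$.

This is immediate in bases adapted to $u\in P$ and $v\in Q$. Exchanging the modes if necessary, we may assume that the first condition fails for $x_1$. Define
$$S_w=P+\mathrm{span}\{x_1\beta:\ x\text{ is a relation at stage }w,\ v'\beta=0\}\subset V_1 .$$
Then $S_0\ne P$, so $\dim S_w=\dim S_{w+1}$ for some $w$ with $w+1\le b$.

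By Lemma 5, $S_w$ depends only on $\theta_1$. It is therefore invariant under the stabilizer of $\theta_1$ in $G$. This stabilizer acts transitively on $V_1\setminus P$. Hence $S_w=V_1$.

*Step 4: differentiation.* At this stage put $L=\sum_{i\ge1}c_i\cdot\mathcal T_i+E\cdot V$. Fix a relation $x$, a vector $\beta$ with $v'\beta=0$, and any $\gamma\in V_2$. Move $\theta_1$ by right multiplication with $g_\epsilon=I+\epsilon\beta\gamma'$. This leaves $c_1$ fixed.

Near a generic configuration the space of relations has constant dimension. So $x$ extends to an analytic family satisfying
$$c_1\cdot\big(x_1(\epsilon)g_\epsilon\big)+\sum_{i\ge2}c_i\cdot x_i(\epsilon)\in E\cdot V,\qquad x_i(\epsilon)\in\mathcal T_i .$$
Differentiating at $\epsilon=0$ gives $c_1\cdot(x_1\beta\gamma')\in L$. Since $S_w=V_1$ and $P\otimes V_2\subset\mathcal T_1$, we obtain $c_1\cdot V\subset L$.

By symmetry $c_i\cdot V\subset L$ for every $i$. The $c_i$ and $f_j$ together span $V$, so $L=\mathrm{Sym}^2V$. Counting dimensions modulo $E\cdot V$ gives
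$$\nu^2<\nu(\nu+1)\le2ks\le2s(q+b).$$

In case (a), $\nu\ge q-b>0$ and $2s\le q-3b$. The right side is then at most $(q-b)^2-4b^2<\nu^2$. In case (b), $\nu=q=n$ and the right side is at most $n^2-b^2<\nu^2$. Both cases are contradictory, so the family is free. ∎

### A.5 Proof of Theorem 4

We now work over $\mathbb R$. The usual least-squares expansion for a stable VAR gives
$$\hat\Sigma=C_T\Big(T^{-1}\sum_t\varepsilon_t\varepsilon_t'\Big)C_T'+O_p(T^{-1}).$$
The first $q$ rows of $C^{-1}$ form $\Pi$. Inverting the expansion therefore yields

$$\sqrt T(B'\hat\Sigma^{-1}B-I_q)\xrightarrow{d}-(Z+\Pi\Delta+\Delta'\Pi'). \tag{9}$$

When $\hat\Sigma$ is positive definite, the criterion is coercive on the closed set $X^q$, so a minimizer exists. By (9) the minimum is $O_p(T^{-1})$. Hence $\hat B=O_p(1)$ and $\hat B'\Omega\hat B-I_q=O_p(T^{-1/2})$. Global identification then gives $\hat B\xrightarrow{p}B$, after ordering and signing.

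Near $B$, the set $X^q$ is a manifold on which $\tilde B\mapsto\tilde B'\Omega\tilde B$ is an immersion with derivative $R$. Thus $\hat B-B=O_p(T^{-1/2})$. Linearizing the first-order conditions gives
$$\sqrt T(\hat B-B)=-R^+\sqrt T(B'\hat\Sigma^{-1}B-I_q)+o_p(1).$$
The first claim follows from (9) and $\sqrt T(B_T-B)\to\Delta$.

If $D=0$, the scaled residual converges to minus the orthogonal projection of $Z$ onto $(\operatorname{Im}R)^\perp$. This space has dimension $q(q+1)/2-qs$. Its elements have zero diagonal, because rescaling the $c_i$ shows that $\operatorname{Im}R$ contains all diagonal matrices.

On symmetric matrices with zero diagonal, $\frac12\|\cdot\|_F^2$ is the sum of squares of the entries above the diagonal. Under independence of the shaped shocks, the entries $Z_{il}$ with $i<l$ are independent standard normal. This gives the chi-square limit. ∎
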